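# The Approximation Threshold for Learning Polytrees

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the maximum-likelihood polytree can be approximated when either the alphabet size $q$ or the ratio $\rho$ of the largest to the smallest single-variable entropy is bounded. Dasgupta (1999) showed that the Chow-Liu tree has negative log-likelihood within a factor $7/2+\frac12\log_2\rho$ of optimal. We give a greedy algorithm with the exponentially smaller factor $\ln\ln\rho+O(1)$, running in polynomial time for every fixed $\rho$. For every fixed $q$ it achieves $\ln\ln\ln q+O(1)$ in polynomial time, with no assumption on entropies. We then show that, unless P = NP, both factors are asymptotically optimal, including the leading constant.

## 1 Introduction

A *polytree* is a directed graph whose underlying undirected graph is a forest. A *branching* is a polytree in which no node has two parents. Both support fast inference, but they differ sharply as targets for learning. The best branching is easy to find (Edmonds, 1967; Chow and Liu, 1968), while finding the best polytree is NP-hard. How close to the best polytree can an efficient algorithm get?

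The input is a table of $m$ samples of $n$ discrete variables, which we identify with nodes. Entropies refer to the empirical distribution $P$, and $\log$ is to base two. The *cost* of a structure is its negative log-likelihood per sample, which leads to the following problem.

*PT: Choose a parent set $\Pi_v$ for every node $v$, forming a polytree, so as to minimize $\sum_v H(v\mid\Pi_v)$.*

Write $H^*$ for the optimum. Constant variables play no role and we discard them. Let $U$ and $L$ be the largest and smallest entropies of a single variable, let $\rho=U/L$, and let $q\ge2$ bound the number of values of each variable.

Dasgupta (1999) proved that the best branching costs at most $(7/2+\frac12\log\rho)H^*$. He also proved that, with at most two parents per node, some constant factor is NP-hard to achieve. He asked for algorithms that do better by using several parents, and suggested that hardness should persist without the degree bound.

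We settle both points, with bounds that meet.

| Restriction | Factor achieved | Time | NP-hard factor |
|---|---|---|---|
| $U/L\le\rho$ | $4+\ln(3+\ln\rho)$ | $n^{O(\rho)}\,\mathrm{poly}(m)$ | $(1-\epsilon)\ln\ln\rho$ |
| at most $q$ values | $15+\ln(13+\ln\log q)$ | $n^{O(q\log q)}\,\mathrm{poly}(m)$ | $(1-\epsilon)\ln\ln\ln q$ |

The last column holds for every $\epsilon>0$ and all sufficiently large constants $\rho$ and $q$. The algorithm never does worse than the best branching. It is slower, however, and the exponent of its running time grows with the parameter.

Later work on polytrees has mostly pursued other goals. Gaspers et al. (2015) and Grüttemeier, Komusiewicz and Morawietz (2021) study exact and parameterized algorithms. Choo et al. (2024) learn distributions generated by a polytree with known skeleton. Harviainen, Sommer and Sorge (2026) give a $(k+1)$-approximation for in-degree $k$, but their objective is the *gain* in score over the empty graph. Such a guarantee does not bound the ratio of costs, since $H^*$ may be a tiny fraction of the cost of the empty graph.

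We build on several earlier ideas. Our selection rule and its analysis follow the relative greedy method of Zelikovsky (1996) for Steiner trees. Ranking parents by the cost of their subtrees, and treating subtrees of cost above $U$ separately, come from Dasgupta (1999). The reduction starts from the set cover instances of Feige (1998), scaled down to constant size as in Trevisan (2001). What is new is a passage from polytrees to covering problems and back that preserves the leading constant in both directions.

## 2 An approximation algorithm

We first check that no analysis of branchings could give the bounds we are after.

**Example 1.** Take a complete $k$-ary tree of height $k\ge3$, with edges directed towards the root. The sources are independent fair bits, and a node with parents $Y_1,\dots,Y_k$ equals $(Y_1\oplus Y_k,\dots,Y_{k-1}\oplus Y_k)$. A node of height $j$ is uniform on $(k-1)^j$ bits, even given the entire subtree of any one parent. So the variables are pairwise independent, and every branching costs $\sum_{j=0}^k k^{k-j}(k-1)^j\ge k^{k+1}/2$. The tree itself costs $k^k$. Since $\rho=\log q=(k-1)^k$, branchings lose a factor $\Omega(\log\rho/\log\log\rho)$. ∎

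Our plan is to buy small pieces resembling this example, and to reach the remaining nodes with a branching.

### 2.1 A greedy procedure

**Definition.** *An in-forest is a polytree in which each node has at most one child. For a set $S$ of nodes, $c(S)$ is the least cost of an in-forest on $S$. For a set $R$, $p(R)$ is the least value of $\sum_{v\notin R}H(v\mid\Pi_v)$ over branchings on all $n$ nodes in which the members of $R$ have no parent.*

Thus $p(\emptyset)$ is the cost of the best branching. The merit of in-forests is that overlaps between them can be removed for free.

**Lemma 1.** *If $S\subseteq S'$ then $c(S)\le c(S')$. For any $S_1,\dots,S_j$ there is a polytree of cost at most $\sum_i c(S_i)+p(\bigcup_i S_i)$.*

*Proof.* Delete a node $u$ from an in-forest. If $u$ has a child $v$, give its parents to $v$. The result is an in-forest, and the cost does not rise, because

$$H\big(v\mid(\Pi_v\setminus\{u\})\cup\Pi_u\big)\le H(u\mid\Pi_u)+H(v\mid\Pi_v).$$

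This proves the first claim. For the second, delete from the best in-forest on $S_i$ all nodes of earlier sets. This gives disjoint in-forests covering $R=\bigcup_iS_i$. Add the branching that defines $p(R)$. Each of its components contains at most one node of $R$, so no undirected cycle is created. ∎

**Lemma 2.** *For $\tau>0$, let $G_\tau$ be the graph on $\{v:H(v)>\tau\}$ that joins $u$ and $v$ when $I(u;v)>\tau$. Then*

$$p(R)=\int_0^\infty \#\{\text{components of }G_\tau\text{ disjoint from }R\}\,d\tau,$$

*and a branching attaining $p(R)$ can be found in polynomial time.*

*Proof.* In a branching, let $I_v$ be the mutual information of $v$ with its parent, or zero if it has none. The quantity to be minimized is

$$\sum_{v\notin R}(H(v)-I_v)=\int_0^\infty\#\{v\notin R: I_v\le\tau<H(v)\}\,d\tau .$$

A component of $G_\tau$ disjoint from $R$ contains a node with no parent in that component, and this node is counted. That gives one inequality.

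For the other, run Prim's algorithm from $R$, or from an arbitrary node if $R$ is empty. Each step attaches an unreached node to a reached one, maximizing their mutual information. Suppose $v\notin R$ and $I_v\le\tau<H(v)$. Just before $v$ was reached, no edge of $G_\tau$ left the reached set. So $v$ is the first node reached in its component, and that component is disjoint from $R$. ∎

In particular $p$ is nonincreasing, and

$$p(R)-p\Big(R\cup\bigcup_iS_i\Big)\le\sum_i\big(p(R)-p(R\cup S_i)\big).\tag{1}$$

**Algorithm Greedy($s$).** Start with $R_0=\emptyset$. While $p(R_j)>0$, choose a set $S_{j+1}$ of at most $s$ nodes minimizing

$$\frac{c(S)}{p(R_j)-p(R_j\cup S)}$$

among sets with positive denominator, and put $R_{j+1}=R_j\cup S_{j+1}$. At the end, pick the $j\ge0$ minimizing $\sum_{i\le j}c(S_i)+p(R_j)$, and output the polytree of Lemma 1.

By Lemma 2, some singleton has positive denominator whenever $p(R_j)>0$. There are at most $n$ rounds, and $n^{O(s)}$ in-forests on at most $s$ nodes, so the time is $n^{O(s)}\mathrm{poly}(m)$.

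**Lemma 3.** *Suppose that sets $S_i^*$ of size at most $s$ satisfy $\sum_ic(S_i^*)\le H^*$ and $p(\bigcup_iS_i^*)\le aH^*$. Then Greedy($s$) has cost at most $\big(a+1+\ln(p(\emptyset)/H^*)\big)H^*$.*

*Proof.* Scale so that $H^*=1$, and write $p_j=p(R_j)$. Since $p_0\ge1$, we are done if $p_0\le a+1$. Otherwise let $J$ be the first index with $p_J\le a+1$, and put $\phi(x)=1/\max\{1,x-a\}$.

For $j<J$, (1) shows that the decreases offered by the sets $S_i^*$ sum to at least $p_j-a$. One of them therefore has ratio at most $\phi(p_j)$. As $\phi$ is nonincreasing, $c(S_{j+1})\le\int_{p_{j+1}}^{p_j}\phi$. Hence

$$\sum_{j\le J}c(S_j)+p_J\le\int_0^{p_0}\phi=a+1+\ln(p_0-a).\qquad∎$$

**Remark.** We treat arithmetic on entropies as exact. To work with finite precision, round each $H(v)$ and $c(S)$ up, and each $I(u;v)$ down, to a multiple of $\theta/(nm)$. Lemma 2 still holds, and since $H^*\ge1/m$ the guarantees change by a factor $1+O(\theta)$.

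### 2.2 A guarantee in terms of $U/L$

We must now find suitable sets $S_i^*$ inside the optimal polytree. The following notation applies to any polytree and will be used again in Section 3.

**Notation.** Let the polytree have cost $C=\sum_v\Delta(v)$, where $\Delta(v)=H(v\mid\Pi_v)$. Root each undirected component arbitrarily, and let $v^+$ be the neighbor of $v$ towards the root. If $v$ is a root, read $H(v\mid v^+)$ as $H(v)$.

Call $v$ *inner* if it is a parent of $v^+$, and *outer* otherwise. Every parent $u$ of an inner node $v$ is inner and has $u^+=v$. So the inner nodes induce an in-forest. Its sinks, called *top* nodes, are the inner nodes $u$ with $u^+$ outer.

For inner $v$, let $T_v$ consist of $v$ and its ancestors, and set

$$\Delta_v=\sum_{w\in T_v}\Delta(w),\qquad \sigma(v)=\sum_{u\in\Pi_v}H(u)-I(v;\Pi_v).$$

The chain rule gives $H(v)\le H(T_v)\le\Delta_v$, and subadditivity gives $\sigma(v)\ge H(\Pi_v\mid v)$.

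**Lemma 4.** *Let $C_{\rm in}=\sum_{v\text{ inner}}\Delta(v)$ and $\Sigma=\sum_{u\text{ top}}H(u)$. Then*

$$\sum_{v\text{ inner}}\sigma(v)+\Sigma=C_{\rm in},\qquad \sum_{v\text{ outer}}H(v\mid v^+)\le C-C_{\rm in}+\Sigma\le C.$$

*Proof.* The first sum telescopes, since $\sigma(v)=\Delta(v)+\sum_{u\in\Pi_v}H(u)-H(v)$. The parents of an outer node $v$, other than $v^+$, are the top nodes $u$ with $u^+=v$. Dropping them raises the conditional entropy of $v$ by at most the sum of their entropies. ∎

Give the nodes of an in-forest nonnegative weights of total $D$, and let $D_u$ be the weight of $T_u$. Rank the parents of each node by $D_u$, breaking ties in a fixed order. The highest-ranked parent is *heavy* and the others are *light*.

**Lemma 5.** *(a) For $\tau>0$, at most $D/\tau$ nodes $u$ are light or sinks and have $D_u\ge\tau$.*

*(b) For $0<\alpha\le\beta$,*

$$\sum_{u\text{ light},\ D_u\ge\alpha}\min\{D_u,\beta\}\le\big(1+\ln(\beta/\alpha)\big)D.$$

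*Proof.* From each node counted in (a), keep moving to the heavy parent as long as its subtree weighs at least $\tau$. These walks are disjoint. Each ends at an inclusion-minimal subtree of weight at least $\tau$, and such subtrees are disjoint. This proves (a). For (b), write each term as $\alpha+\int_\alpha^\beta\mathbf 1[D_u\ge\tau]\,d\tau$ and apply (a). ∎

For the rest of Section 2, fix an optimal polytree and use the weights $\Delta(v)$ on its inner nodes, unless others are specified. Making $v^+$ the parent of each $v\notin R$ gives a branching. A heavy node $u$ then costs $H(u\mid u^+)\le\sigma(u^+)$. By Lemma 4, the outer, top and heavy nodes together cost at most

$$(H^*-C_{\rm in}+\Sigma)+\Sigma+(C_{\rm in}-\Sigma)\le2H^*.$$

Therefore

$$p(R)\le 2H^*+\sum_{u\text{ light},\ u\notin R}H(u\mid u^+).\tag{2}$$

**Lemma 6.** *Let $\tau>0$, and suppose that the light nodes with $\Delta_u<\tau$ satisfy $\sum H(u\mid u^+)\le bH^*$. If $s\ge U/\tau$, then Greedy($s$) has cost at most $\big(b+4+\ln(p(\emptyset)/H^*)\big)H^*$.*

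*Proof.* Let $R$ be the set of light nodes with $\tau\le\Delta_u\le U$. For each inclusion-maximal subtree $T_z$ with $\Delta_z\le U$, put $S_z^*=R\cap T_z$. These subtrees are disjoint and cover $R$. Lemma 1 gives $\sum_zc(S_z^*)\le\sum_z\Delta_z\le H^*$. Lemma 5(a), applied within $T_z$, gives $|S_z^*|\le U/\tau$.

At most $H^*/U$ light nodes have $\Delta_u>U$, and each costs at most $U$. So (2) gives $p(R)\le(b+3)H^*$, and Lemma 3 applies. ∎

**Theorem 7.** *If $U/L\le\rho$, then Greedy($\lceil\rho\rceil$) returns a polytree of cost at most $\big(4+\ln(3+\ln\rho)\big)H^*$.*

*Proof.* Every inner node has $\Delta_u\ge L$ and $H(u\mid u^+)\le\min\{\Delta_u,U\}$. By (2) and Lemma 5(b), $p(\emptyset)\le(3+\ln\rho)H^*$. Apply Lemma 6 with $\tau=L$ and $b=0$. ∎

### 2.3 Removing the dependence on $L$

A single nearly constant variable makes $U/L$ enormous, even over a small alphabet. To get a bound in terms of $q$ alone, we apply Lemma 5 separately to each sample. For inner $u$, define

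$$g_u=\log\frac1{\min\{\Delta_u,1/2\}}\ \ge1 .$$

**Lemma 8.** *For $1\le\alpha\le\log q$,*

$$\sum_{u\text{ light},\ g_u\ge\alpha}H(u\mid u^+)\le\Big(11+\ln\frac{\log q}{\alpha}\Big)H^*.$$

*Proof.* We will twice use the fact that a random variable differs from its most likely value with probability at most its entropy. This holds because every other value has probability at most $1/2$.

For $x$ in the support of $P$, give each inner node $w$ the weight $\delta_w(x)=-\log P(x_w\mid x_{\Pi_w})$. Let $D_u(x)$ and $D(x)$ be the resulting subtree and total weights, so that $\mathbb E D\le H^*$.

*(1) Default values.* Working from the sources, let the *default* value of an inner node be a most likely value given that its parents take their defaults. If that event has probability zero, choose arbitrarily. Call a node *active* in $x$ if it differs from its default, and a *spark* if it is active but none of its parents is.

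We claim that every spark $w\in T_u$ has $\delta_w(x)\ge g_u$. Certainly $\delta_w(x)\ge1$. If $\Delta_u<1/2$, the most likely joint value $y$ of $T_u$ has probability at least $1-\Delta_u$. Then $P(y_w\mid y_{\Pi_w})\ge1-\Delta_u>1/2$ throughout $T_u$. By induction $y$ consists of the defaults, so a spark has conditional probability at most $\Delta_u$. This proves the claim.

For an inner node $u$ that is not top, let $A_u$ be the event that $u$ is active and is outranked, under the weights $\delta(x)$, by another active parent of $u^+$. From each $u$ for which $A_u$ holds, repeatedly move to the highest-ranked active parent. These walks are disjoint and end at sparks. Hence

$$\sum_u\mathbf 1_{A_u}\,g_u\le D(x),\qquad\text{and}\qquad D_u(x)\ge g_u\ \text{ on }A_u.\tag{3}$$

We now split $H(u\mid u^+)=\mathbb E\,\imath_u$, where $\imath_u=-\log P(x_u\mid x_{u^+})$, according to whether $A_u$ holds.

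*(2) The contribution outside $A_u$.* Fix an inner node $v$, and let $N$ be its number of active parents. Then $(N-1)^+=\sum_{u\in\Pi_v}\mathbf 1_{A_u}$.

In each sample at most one parent is active without $A_u$ holding, and always $\imath_u\le-\log P(x_{\Pi_v}\mid x_v)$. These terms contribute at most $H(\Pi_v\mid v)$ in expectation.

For the inactive parents, condition on $v=y$ and write $h=H(\Pi_v\mid v=y)$. Let $\hat\pi$ be the most likely value of $\Pi_v$. If some parent is active in $\hat\pi$, set one such parent aside; it contributes at most $h$. Any other parent, active with conditional probability $a_u$, contributes $-(1-a_u)\log(1-a_u)\le2a_u$. The number of active parents not set aside is at most $(N-1)^++\mathbf 1[\Pi_v\ne\hat\pi]$. So the inactive parents contribute at most $3h+2\,\mathbb E[(N-1)^+\mid v=y]$.

Average over $y$ and sum over $v$. Lemma 4 and (3) give

$$\sum_u\mathbb E[(1-\mathbf 1_{A_u})\imath_u]\le4\sum_v\sigma(v)+2\sum_uP(A_u)\le6H^*.$$

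*(3) The contribution on $A_u$.* For each value $a$ of $u$, let

$$\lambda_u(a)=\min\Big\{\log q,\ \min_{x:\,x_u=a}D_u(x)\Big\}.$$

The number $2^{-D_u(x)}$ is the probability of $x_{T_u}$ in the fitted net on $T_u$. Therefore $\sum_a2^{-\lambda_u(a)}\le2$. Applying $\log r\le r$ to $r_u=2^{-\lambda_u(x_u)-2g_u}/P(x_u\mid x_{u^+})$ gives

$$\imath_u\le\min\{D_u(x),\log q\}+2g_u+r_u,\qquad \mathbb E\,r_u\le2\min\{\Delta_u,1/2\}^2 .$$

Multiply by $\mathbf 1_{A_u}$, take expectations, and sum over the nodes in the statement of the lemma. We bound the three terms in turn.

On $A_u$, the node $u$ is light for the weights $\delta(x)$ and has $D_u(x)\ge\alpha$. By Lemma 5(b), the first term totals at most $(1+\ln((\log q)/\alpha))H^*$. By (3), the second totals at most $2H^*$. By Lemma 5(a) for the weights $\Delta$, the third totals at most

$$2\int_0^{1/2}2\tau\cdot\#\{u\text{ light}:\Delta_u\ge\tau\}\,d\tau\le2H^*.$$

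Adding the $6H^*$ from the previous step proves the lemma. ∎

**Theorem 9.** *If every variable takes at most $q$ values, then Greedy($\lceil q\log q\rceil$) returns a polytree of cost at most $\big(15+\ln(13+\ln\log q)\big)H^*$.*

*Proof.* Lemma 8 with $\alpha=1$, together with (2), gives $p(\emptyset)\le(13+\ln\log q)H^*$. Lemma 8 with $\alpha=\log q$ supplies the hypothesis of Lemma 6 for $\tau=1/q$ and $b=11$. Finally $U/\tau\le q\log q$. ∎

## 3 A matching hardness result

The algorithm treats PT as a covering problem and pays the usual logarithm for doing so. We now show that this loss cannot be avoided.

**Theorem 10.** *Fix $\epsilon>0$. For every sufficiently large constant $\rho$, it is NP-hard to approximate PT within $(1-\epsilon)\ln\ln\rho$, even when every variable is uniform on between $1$ and $\rho$ bits. Consequently, for every sufficiently large constant $q$, it is NP-hard to approximate PT within $(1-\epsilon)\ln\ln\ln q$ on variables with at most $q$ values.*

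The second statement follows by taking $\rho=\log q$. Throughout the proof we assume $\epsilon<1/2$.

### 3.1 The covering problem

We need set cover instances with some regularity. The next lemma is essentially due to Feige (1998) and Trevisan (2001). We derive it in order to verify the parameters.

**Lemma 11.** *For all sufficiently large $\Gamma$ there are integers $k,t\ge2$ with $kt\le\Gamma$ for which the following problem is NP-hard. The input consists of sets $O_{b,\ell}$ of size $k$, indexed by $b\in B$ and $\ell\in\mathbb Z_t$, whose union $E$ has size $k|B|$. One must distinguish two cases.*

- *Yes: for some labels $\ell(b)$, the sets $O_{b,\ell(b)}$ partition $E$.*
- *No: whenever $j$ of the sets leave $x$ elements uncovered, $j+\epsilon x\ge(1-\epsilon)|B|\ln\Gamma$.*

*Proof.* We use the standard consequence of the PCP theorem (Arora et al., 1998) and parallel repetition (Raz, 1998), applied to Feige's regular form of 3SAT. For each $\eta\in(0,1/2)$ there are $t,d_A,d_B\le\eta^{-O(1)}$ for which the following is NP-hard. We are given a bipartite graph with sides $A,B$, regular of degrees $d_A,d_B$, and a map $\pi_{ba}:\mathbb Z_t\to\mathbb Z_t$ on each edge. We must distinguish whether some labeling satisfies $\pi_{ba}(\ell(b))=\ell(a)$ on all edges, or every labeling does so on at most an $\eta$ fraction.

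Put $r=\lceil6/\epsilon\rceil$, $M=\lceil\Gamma^{1-\epsilon/2}\rceil$, $J=(r-2)\ln M$ and $\eta=1/(2r^3J^2)$. Then $t,d_A,d_B$ are polylogarithmic in $M$.

There are functions $f_y:[M]\to\mathbb Z_r$, for $y\in\mathbb Z_t$, such that no family of at most $J$ fibers, taken from distinct functions, covers $[M]$. Indeed, for random functions a fixed family misses each point with probability at least $(1-1/r)^J\ge M^{-(r-2)/(r-1)}$. So it covers with probability at most $\exp(-M^{1/(r-1)})$, and there are at most $(r+1)^t$ families. Extend the functions to $[M]\times\mathbb Z_r$ by $f_y(z,i)=f_y(z)+i$. The property persists, and all fibers now have size $M$.

A *block* is a tuple $(a,(b_i)_{i\in\mathbb Z_r})$ with each $b_i$ adjacent to $a$. Let $E$ contain a separate copy of $[M]\times\mathbb Z_r$ for each block. For every block and position $i$ with $b_i=b$, put the fiber $f_{\pi_{ba}(\ell)}^{-1}(i)$ of that block into $O_{b,\ell}$. Each set has size $k=Mrd_Bd_A^{r-1}$, and $|E|=k|B|$. A labeling satisfying all edges gives a partition. We may assume that every element lies in some set, since otherwise the answer is evident.

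Suppose a cover uses at most $(1-3/r)|B|\ln M$ sets, and let $\mathcal L_b$ list the labels it uses at $b$. By Markov's inequality, at least a $1/r$ fraction of blocks have $\sum_i|\mathcal L_{b_i}|\le J$. Each such block must use two different fibers of one function. Average over the pairs of positions. For a random $a$ with independent random neighbors $b,b'$, with probability at least $r^{-3}$ the lists $\mathcal L_b,\mathcal L_{b'}$ have size at most $J$ and contain labels with the same projection to $a$.

Label each $b$ randomly from its list. Label each $a$ by projecting a random label from the list of a random neighbor. (Use arbitrary labels when lists are empty.) This satisfies an expected fraction at least $r^{-3}J^{-2}>\eta$ of the edges. So in the negative case every cover has more than $(1-3/r)|B|\ln M\ge(1-\epsilon)|B|\ln\Gamma$ sets.

Finally, replace each element by $\lceil1/\epsilon\rceil$ twins. A family leaving $x$ elements uncovered can now be completed with at most $\epsilon x$ further sets. We still have $kt=M\,\mathrm{polylog}\,M\le\Gamma$. ∎

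### 3.2 Constructing the data

The differences among $k$ bits can be computed from those bits while losing just one bit of information. We use this to make each chosen set cost one bit. That cost is small next to the entropy of the sources, so we stack many levels of the construction until the losses account for nearly everything.

**Bundles and pieces.** An *item* is a member of $E\times\mathbb Z_t$, and its second component is its *copy*. A *bundle* is a pair $\beta=(b,\gamma)\in B\times\mathbb Z_t$. There are $\nu=t|B|$ bundles and $k\nu$ items. Let $\Omega$ consist of the items together with $kt+t$ private coordinates for each bundle. Let $V=\mathbb F_2^\Omega$, and identify coordinates with basis vectors.

For $\beta=(b,\gamma)$, list the items of $O_{b,\ell}\times\{\gamma+\ell\}$ as $e_{\ell,0},\dots,e_{\ell,k-1}$, and put $z_{\ell,j}=e_{\ell,j}+e_{\ell,0}$ for $1\le j<k$. Define two subspaces of $V$.

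- $Z_\beta$ is spanned by all the $z_{\ell,j}$ and the private coordinates of $\beta$. Its dimension is $N=2kt$.
- $F_\beta$ is spanned by all the $z_{\ell,j}+z_{\ell',j}$ and the same private coordinates. Its dimension is $N-k+1$.

For any one $\ell$, the space $F_\beta$ and the vectors $z_{\ell,j}$ together span $Z_\beta$. The support of $Z_\beta$ meets each copy in exactly one set of the instance. The supports of two different spaces $Z_\beta$ share at most $N/2$ coordinates.

A *piece* is either a space $F_\beta$ or the line spanned by an item. We refer to such a line simply as an item. The dimensions of all pieces sum to $\nu(N+1)$.

**Nodes.** Let $d=\lceil(N+1)\ln(1/\epsilon)\rceil$. A node of *depth* $i\in\{0,\dots,d\}$ is a tuple $v=(v_1,\dots,v_d)$ whose first $i$ entries are pieces and whose remaining entries are spaces $Z_\beta$. It is *real* if $i\ge1$ and $v_i$ is an item. Only the real nodes appear in the data.

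Choose a uniformly random linear form $\xi$ on $V^{\otimes d}$. For every sequence $w$ of fewer than $d$ pieces and every copy $\gamma$, independently choose a uniform linear form $\mu_{w,\gamma}$ on $V^{\otimes(d-1)}$, called a *mask*. Let $\kappa_j:V^{\otimes d}\to V^{\otimes(d-1)}$ be the linear map that contracts the $j$th factor by summing its coordinates. The value of node $v$ is the restriction to $v_1\otimes\dots\otimes v_d$ of

$$\xi_v=\xi+\sum_{j:\ v_j\text{ is an item}}\mu_{(v_1,\dots,v_{j-1}),\,\mathrm{copy}(v_j)}\circ\kappa_j .$$

Thus $v$ is uniform on $H(v)=\prod_j\dim v_j$ bits, a number between $1$ and $N^d$. Call this the *ideal* distribution.

**Samples.** Since $N$ and $d$ are constants, there are polynomially many nodes and random bits. Each node depends on at most $(d+1)(2N)^d$ of the bits. For any constant $K$ there is an explicit polynomial-size sample space on which the bits are uniform and $K$-wise independent (Alon, Babai and Itai, 1986). Take $K=(2N^d+1)(d+1)(2N)^d$, and create one sample for each point of this space. Then any $2N^d+1$ nodes have exactly their ideal joint distribution.

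**Lemma 12.** *In the Yes case, $H^*\le W:=\nu^d(N+1)^d$.*

*Proof.* We first build an in-forest on all nodes, real or not. Let $v$ have depth $i<d$, with $v_{i+1}=Z_\beta$ and $\beta=(b,\gamma)$, and put $\ell=\ell(b)$. The parents of $v$ are obtained by replacing $v_{i+1}$ with $F_\beta$ or with one of $e_{\ell,0},\dots,e_{\ell,k-1}$. Because the chosen sets partition $E$, every node of positive depth has exactly one child.

The first parent uses the form $\xi_v$. The others all use one form $\xi_v+\mu\circ\kappa_{i+1}$, since their items lie in one copy. This form agrees with $\xi_v$ on tensors with some $z_{\ell,j}$ in position $i+1$. So the parents determine $v$. The cost is therefore the total entropy at depth $d$, which is $W$. By Lemma 1, deleting the nodes that are not real does not increase it. ∎

### 3.3 Recovering a cover

From now on all nodes are real. A *row* of depth $i$ consists of the $|E|$ nodes of that depth that agree outside position $i$ and whose $i$th entries lie in a given copy. We identify each row with $E$. The nodes of a row $\Lambda$ have a common entropy $H_\Lambda$, and

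$$|B|\sum_\Lambda H_\Lambda=|B|\,t\sum_{i=1}^d\big(\nu(N+1)\big)^{i-1}(\nu N)^{d-i}=\nu^d\big((N+1)^d-N^d\big)\ge(1-\epsilon)W.\tag{4}$$

We will show that a polytree has to pay for a cover of every row.

**Definition.** *A node $u$ of depth $i$ fits a node $v\ne u$ if $v$ has depth at most $i$, the item $u_i$ lies in the support of $v_i$, and $u_j=v_j$ for all $j>i$.*

**Lemma 13.** *The following hold in the ideal distribution, for every node $v$.*

*(a) The nodes of any one row that fit $v$ lie in a single set of the instance.*

*(b) Nodes that fit $v$ and lie in distinct rows form, together with $v$, an independent family.*

*(c) For any set $\Pi$ of nodes other than $v$,*

$$\sum_{u\in\Pi}H(u)-I(v;\Pi)\ge\frac12\sum_{u\in\Pi\text{ not fitting }v}H(u).$$

*Proof.* (a) Let the row have depth $i$. If any of its nodes fits $v$, then $v_i$ is a single item or a space $Z_\beta$. In both cases its support meets the row's copy within one set.

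(b) For $u$ of depth $i$, call the mask in the term $j=i$ of $\xi_u$ its *own* mask. Since $u_i$ is an item, $\kappa_i$ is injective on $u_1\otimes\dots\otimes u_d$. So $u$ is uniform given all the randomness except its own mask. This mask enters no node of smaller depth, and it enters a node of equal depth only as that node's own mask.

The nodes in question have different own masks. Indeed, two nodes fitting $v$ with the same own mask lie in the same row, and a node fitting $v$ with the same own mask as $v$ would equal $v$. List the nodes by increasing depth, with $v$ first. Each is then uniform given its predecessors.

(c) Condition on all masks, and on the coefficients of $\xi$ outside the product of the supports of $v_1,\dots,v_d$. Call this information $Y$. The node $v$ remains uniform, so

$$I(v;\Pi)\le I(v;\Pi\mid Y)\le\sum_{u\in\Pi}H(u\mid Y).$$

Now $H(u\mid Y)$ is the product, over $j$, of the dimension of the projection of $u_j$ onto the support of $v_j$. Suppose $u$ has depth $i$ and does not fit $v$. If $v$ has depth $j>i$, the $j$th factor drops from $N$ to at most $1$. Otherwise, either $u_i$ projects to zero, or some $j>i$ holds different bundles in $u$ and $v$, and that factor drops to at most $N/2$. In every case $H(u\mid Y)\le H(u)/2$. ∎

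*Proof of Theorem 10.* Consider a No instance and any polytree on its data, of cost $C$. We use the notation of Section 2.2.

Call an inner node $v$ *crowded* if $\sum_{u\in\Pi_v}H(u)>2H(v)$. An uncrowded inner node has at most $2N^d$ parents, so Lemma 13 applies to it and its parents in the data. Call $u$ *placed* if it is a parent of an uncrowded inner node and fits that node. Let $x_\Lambda$ be the number of unplaced nodes in row $\Lambda$. Let $j_\Lambda$ be the number of distinct nodes $u^+$ as $u$ ranges over the placed nodes of $\Lambda$. By Lemma 13(a) and the No condition,

$$j_\Lambda+\epsilon x_\Lambda\ge(1-\epsilon)|B|\ln\Gamma.\tag{5}$$

For each uncrowded inner $v$, choose one placed parent from each row that contains one. By Lemma 13(b), their entropies sum to at most $H(\Pi_v\mid v)\le\sigma(v)$. Lemma 4 therefore gives

$$\sum_\Lambda H_\Lambda j_\Lambda\le C.\tag{6}$$

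Next we bound the unplaced nodes. Lemma 13(b) and (c), applied to pairs, show that $H(u\mid v)\ge H(u)/2$ for all $u\ne v$. So by Lemma 4 the entropies of the outer nodes sum to at most $2C$.

The entropies of the unplaced parents of an inner node $v$ sum to at most $2\sigma(v)$. For uncrowded $v$ this is Lemma 13(c). For crowded $v$ it follows from $\sigma(v)\ge\sum_{u\in\Pi_v}H(u)-H(v)$. Including the top nodes, the entropies of the unplaced inner nodes sum to at most $\Sigma+2\sum_v\sigma(v)\le2C$. Thus

$$\sum_\Lambda H_\Lambda x_\Lambda\le4C.\tag{7}$$

Multiply (5) by $H_\Lambda$, sum over rows, and use (4), (6) and (7). This gives

$$C\ge\frac{(1-\epsilon)^2}{1+4\epsilon}\,W\ln\Gamma,$$

whereas a Yes instance has $H^*\le W$.

Given a large $\rho$, take $\Gamma=(\ln\rho)^{1-\epsilon}$. Then $\ln N^d=O_\epsilon(\Gamma\ln\Gamma)\le\ln\rho$, so every variable has between $1$ and $\rho$ bits. The gap between the two cases is $(1-O(\epsilon))\ln\ln\rho$, and rescaling $\epsilon$ completes the proof. ∎

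## 4 Questions for further work

Our algorithm enumerates small in-forests, so its exponent depends on $\rho$ or $q$. We do not know whether the same factors are attainable in time $f(\rho)\,\mathrm{poly}(n,m)$ or $f(q)\,\mathrm{poly}(n,m)$. It would already be interesting to reduce the exponent in Theorem 9 to $\mathrm{polylog}\,q$. Since one may take $q\le m$, that would give a factor $O(\log\log\log m)$ on all data sets in quasi-polynomial time.

The step that removes overlaps may give a node many parents, so our guarantees do not transfer to polytrees with a prescribed in-degree. How many parents does one need in order to reach the threshold?
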